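\documentclass[10pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\cur}[1]{[\![#1]\!]}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\title[Reachable sets of Lipschitz differential inclusions]{Reachable sets of
Lipschitz differential inclusions: Local orbits, Krener's theorem and generic
exact relaxation}
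\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a bounded, compact-valued differential inclusion in $\R^n$ that is merely
Lipschitz in the state, we study how much of the closure of a reachable set is
actually reached. In the autonomous case, the points joined to a given point by
short forward and backward motions locally form a Lipschitz submanifold. For a
residual set of initial points and short times, the reachable set contains a
relatively open dense subset of its closure. All reachable sets have dense
interior in $\R^n$ if and only if the inclusion is tangent to no $C^1$
submanifold of lower dimension. This is Krener's theorem without derivatives or
Lie brackets. For inclusions measurable in time, a $W^{1,1}$-generic relaxed
trajectory is a uniform limit of original trajectories with exactly the same
endpoints. We conclude with a $C^\infty$ system whose reachable set from one
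point has measure zero although its closure has interior, and with a few
applications.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The \emph{reachable map} of a differential inclusion $\dot x\in F(t,x)$ sends an
initial state to the set of states that can be attained from it. This
set-valued map motivates the last part of Pang's first order analysis
\cite{Pang13}, and is studied further in \cite{Pang12}. The tangential and
normal criteria of \cite{Pang13} require a locally closed graph. If $F$ has
nonconvex values, they therefore apply in general only to the closure of the
reachable map. In this paper we ask how much of this closure is really reached,
and whether the answer can be read from a tangential condition on $F$. We work
under the following hypothesis, where $\B$ is the closed unit ball.

\begin{assumption}\label{ass}
The map $F:[0,T]\times\R^n\rightrightarrows\R^n$ has nonempty compact values and
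is measurable in $t$. There is an integrable $k\ge0$ such that for all $t,x,x'$,
\[
F(t,x)\subset k(t)\B\quad\mbox{and}\quad F(t,x)\subset F(t,x')+k(t)|x-x'|\B .
\]
\end{assumption}

We call $F$ \emph{autonomous} if $F$ and $k$ do not depend on $t$. In that case
$T$ is arbitrary.

\begin{defn}
(Trajectories and reachable sets) An absolutely continuous arc $x$ is an
\emph{original trajectory} if $\dot x(t)\in F(t,x(t))$ a.e., and a \emph{relaxed
trajectory} if $\dot x(t)\in\co F(t,x(t))$ a.e. The sets of endpoints $x(b)$ of
original and of relaxed trajectories on $[a,b]$ with $x(a)=\xi$ are denoted by
$R(a,b;\xi)$ and $\bar R(a,b;\xi)$. For autonomous $F$, we put
\[
R_T(\xi):=\bigcup_{0\le t\le T}R(0,t;\xi)\quad\mbox{and}\quad
\bar R_T(\xi):=\bigcup_{0\le t\le T}\bar R(0,t;\xi).
\]
\end{defn}

By the Filippov--Wa\.zewski theorem \cite[Chapter 10]{AF90}, each relaxed
reachable set is the closure of the original one. The two are equal when $F$
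does not depend on $x$, by the Lyapunov--Aumann theorem \cite{Aum65}. In general
they differ: for $\dot\xi=\pm1$, $\dot\eta=\xi^2$, only a relaxed trajectory
returns to the origin.

The classical answer to our question is Krener's theorem \cite{Kre74}; see also
\cite{SJ72}. If $F$ consists of smooth vector fields whose iterated Lie brackets
span $\R^n$ everywhere, then the interior of $R_T(\xi)$ is dense in
$\bar R_T(\xi)$. Its proof chooses a family of trajectories whose endpoint map
has maximal rank. The same device underlies the orbit theorem of Sussmann and
Stefan \cite{Sus73,Ste74} and the theory of $C^1$ systems in \cite{Gra84,GS90}.
These arguments need the image of such a family to be locally a manifold. For a
Lipschitz map this can fail everywhere, since a Lipschitz curve may trace out a
tree with a dense set of branch points.

For Lipschitz vector fields, the closest results we know of impose conditions on
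brackets. Chow's theorem holds under a rank condition on set-valued brackets
\cite{RS01,FR17}, and Frobenius theorems hold under involutivity conditions
\cite{Ram07,MM13}. Exact matching of the endpoints of a given relaxed trajectory
is known under normality conditions \cite{War71,PV14,PR20}. Our main theorems
assume no bracket, involutivity or normality condition.

\subsection{Contributions of this paper}

Section \ref{sec:fam} gives a substitute for the constant rank theorem. We
replace the image of a family of maximal rank by the support of the current that
it carries. Stokes' theorem shows that this support is unchanged by
deformations, and that it is reached by original trajectories. We then prove
three theorems under Assumption \ref{ass}.

The first two concern autonomous $F$. Theorem \ref{thm:orbit} is a local orbit
theorem. The points that can be joined to $x$ in a short time, moving forward
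and backward, form near $x$ a Lipschitz submanifold. We make no claim about
global orbits.

Theorem \ref{thm:krener} is our main result. For a residual set of points $x$
and all small $T$, the set $R_T(x)$ contains a Lipschitz submanifold that is
relatively open and dense in $\bar R_T(x)$. Moreover, the conclusion of Krener's
theorem holds for all $x$ and $T$ exactly when $F$ is tangent to no $C^1$
submanifold of dimension less than $n$.

Theorem \ref{thm:exact} allows measurable dependence on time, and is a generic
nonlinear form of the Lyapunov--Aumann theorem. Outside a set that is meager in
the $W^{1,1}$ norm, every relaxed trajectory is a uniform limit of original
trajectories that coincide with it on any prescribed closed null set of times.

Some restriction is needed in the first part of Theorem \ref{thm:krener}.
Example \ref{exa} gives, for each $n\ge4$, a time-dependent $C^\infty$ system
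with a relaxed reachable set that has interior, while the original one has
Hausdorff dimension at most three. We have not determined whether a generic
point and a short time are each needed separately.

\subsection{Preliminaries and notation}

We write $\B_r(x)$ for the closed ball of radius $r$ about $x$, $T_C(x)$ for the
tangent (contingent) cone, and $\Hm^d$ for Hausdorff measure. A
\emph{$d$-dimensional Lipschitz graph} is a set $\{v+\varphi(v)\mid v\in V\}$,
where $V\subset\R^n$ is a $d$-dimensional subspace and $\varphi:V\to V^\perp$ is
Lipschitz.

The change of time $t\mapsto\int_0^t(1+k)$ preserves null sets and $W^{1,1}$
norms. Hence \emph{we take $k\equiv1$ in all proofs}. Put $\ell:=5n$. Let $\V$
be the convex set of all vector fields $f(t,x)\in\co F(t,x)$ that are measurable
in $t$ and $\ell$-Lipschitz in $x$. The flow $\Phi^f_{a,b}$ of $f\in\V$ moves
points by at most $b-a$. It is bi-Lipschitz with constant $K:=e^{\ell T}$, and
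$\Phi^f_{a,b}-\mathrm{id}$ has Lipschitz constant at most $e^{\ell(b-a)}-1$. We
use two known results.

\begin{enumerate}
\item[(S)] (Steiner selections \cite[Sections 9.4 and 9.5]{AF90}) Every relaxed
trajectory $x$ solves $\dot x=f(t,x)$ for some $f\in\V$, called a \emph{field
through $x$}. If $F$ is autonomous and $v\in F(y)$, there is an autonomous
$f\in\V$ with $f(y)=v$.
\item[(R)] (Continuous relaxation \cite{FR91}) Let $s\mapsto x_s$ be a
continuous map from a compact subset of $\R^m$ into $W^{1,1}$, whose values are
relaxed trajectories from $\xi$. For each $\delta>0$ there is a continuous map
$s\mapsto\tilde x_s$, whose values are original trajectories from $\xi$, with
$\|\tilde x_s-x_s\|_\infty\le\delta$. (One may regard $s$ as part of the initial
state.)
\end{enumerate}

A \emph{$d$-ball} is a closed ball $D\subset\R^d$ centered at $0$. A Lipschitz
map $e:D\to\R^n$ defines the current $\cur e(\omega):=\int_De^*\omega$ on smooth
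compactly supported $d$-forms. We denote its support by $N(e)$, and put
\[
N^\circ(e):=N(e)\setminus e(\partial D).
\]
If $d=0$, then $D$ is a point, $\partial D=\emptyset$ and $N(e)=\{e(0)\}$. In
that case the radius of $D$ and distances to $e(\partial D)$ may be read as any
positive number. The following facts are standard \cite[Section 4.1]{Fed69}.

\begin{enumerate}
\item[(C1)] We have $N(e)\subset e(D)$, and $N(h\circ e)=h(N(e))$ for every
bi-Lipschitz homeomorphism $h$ of $\R^n$.
\item[(C2)] If $e_i\to e$ uniformly with bounded Lipschitz constants, then
$\cur{e_i}(\omega)\to\cur e(\omega)$ for all $\omega$.
\item[(C3)] Let $\Psi:[0,1]\times D\to\R^n$ be Lipschitz, with derivative of
rank at most $d$ a.e. Then $\cur{\Psi(0,\cdot)}=\cur{\Psi(1,\cdot)}$ outside
$\Psi([0,1]\times\partial D)$. This is Stokes' theorem, since $\Psi^*d\omega=0$.
\item[(C4)] If $e$ maps into $\R^d$, then $\cur e$ is integration against the
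Brouwer degree $\deg(e,D,\cdot)$. Consequently, if $e$ maps into a
$d$-dimensional Lipschitz graph $M$, then $N^\circ(e)$ is open in $M$. (Flatten
$M$ by a shear and use (C1).)
\end{enumerate}
The use of (C3) to control Lipschitz homotopies of low rank is familiar from
metric geometry; see for example \cite{HST14}.

\section{Families of trajectories: Replacing the constant rank theorem}
\label{sec:fam}

The main results of this section are Theorems \ref{thm:reach} and
\ref{thm:stable}. We first define the families to which they apply.

\begin{defn}
(Lipschitz families) A \emph{family} on $[a,b]$ consists of an initial point
$\xi$ and fields $f_s\in\V$, indexed by a compact convex set $P\subset\R^m$ with
nonempty interior, such that $\sup_{t,x}|f_s(t,x)-f_{s'}(t,x)|\le C|s-s'|$ for
some $C$. Its \emph{trajectories} are $x_s(t):=\Phi^{f_s}_{a,t}(\xi)$, and its
\emph{endpoint map} is $e(s):=x_s(b)$. Its \emph{rank} is the largest rank of
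$e'(s)$ at an interior point of differentiability.

A family is \emph{$d$-essential} if $P$ is a $d$-ball and
$e(0)\in N^\circ(e|_{D'})$ for every $d$-ball $D'\subset P$. We then call $x_0$
its \emph{center}.
\end{defn}

By Gronwall's inequality, $s\mapsto x_s$ is continuous into $W^{1,1}$, and $e$
is Lipschitz with a constant independent of $\xi$. Families can be concatenated
in time. Two families $f_s$ and $g_s$ from the same point give the family
$(1-\theta)f_s+\theta g_s$, indexed by $[0,1]\times P$.

\begin{lem}\label{lem:ess}
(Essential families) Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] Let $0<\eta\le\frac12$. A family of rank at least $d$ has, after an
affine substitution in $s$, a subfamily over a $d$-ball such that
\begin{equation}\label{eq:disc}
|e(s)-e(0)-As|\le\eta|s|
\end{equation}
for a linear isometry $A:\R^d\to\R^n$. This subfamily is $d$-essential, and its
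set of endpoints has positive $\Hm^d$ measure.
\item[(b)] A $d$-essential family remains so if it is preceded or followed by a
fixed field.
\item[(c)] The fields of a $d$-essential family give a family of rank $d$ from
every initial point near $\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
For \eqref{eq:disc}, restrict to a small piece of a suitable $d$-plane through a
point where $e'$ has rank at least $d$. Let $\pi(y):=A^T(y-e(0))$. Let $D'$ have
radius $r'$, and let $\epsilon<r'/2$. Since $|\pi(e(s))-s|\le|s|/2$, the map
$\pi\circ e|_{D'}$ has degree one over $\epsilon\B$. In particular it covers
$\epsilon\B$, which gives the assertion on $\Hm^d$.

If $\pi(e(s))\in\epsilon\B$, then $|e(s)-e(0)|\le3\epsilon$. Take a $d$-form
$\omega_0$ on $\R^d$ of integral one supported in $\epsilon\B$. Take a smooth
$\chi$ that equals one on $\B_{3\epsilon}(e(0))$ and is supported in
$\B_{4\epsilon}(e(0))$. Then $\cur{e|_{D'}}(\chi\,\pi^*\omega_0)=1$. As
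$\epsilon$ is arbitrary, $e(0)\in N(e|_{D'})$. By \eqref{eq:disc},
$e(0)\notin e(\partial D')$. This proves (a).

Part (b) follows from (C1). Part (c) follows from (C2), because a family of rank
less than $d$ over a $d$-ball has zero current.
\end{proof}

\begin{lem}\label{lem:mix}
(Mixing fields) Suppose Assumption \ref{ass} holds, and let
$\kappa:=1+2K(1+\ell T)$. Let $z$ be a continuous arc on $[a,b]$. Suppose each
of $f^1,\dots,f^m\in\V$ has a solution $x^i$ with $\|x^i-z\|_\infty\le\delta$.
If $x$ solves a convex combination $f=\sum\lambda_if^i$ and
$|x(a)-z(a)|\le\delta$, then $\|x-z\|_\infty\le\kappa\delta$.
\end{lem}

\begin{proof}
The arc $y=\sum\lambda_ix^i$ satisfies $\|y-z\|_\infty\le\delta$,
$|y(a)-x(a)|\le2\delta$ and $|\dot y-f(t,y)|\le2\ell\delta$. Apply Gronwall's
inequality to $x-y$.
\end{proof}

For $d=n$, the next theorem is the usual combination of relaxation with
Brouwer's theorem. What we need is that it holds in every dimension.

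\begin{thm}\label{thm:reach}
(Supports are reached exactly) Suppose Assumption \ref{ass} holds. Consider a
family on $[a,b]$ from $\xi$ over a $d$-ball $D$, with trajectories $x_s$ and
endpoint map $e$. Suppose that for some $\rho>0$, every family from $\xi$, each
of whose trajectories is uniformly within $\rho$ of some $x_s$, has rank at most
$d$. Then $N^\circ(e)\subset R(a,b;\xi)$.
\end{thm}

\begin{proof}
Let $y\in N^\circ(e)$. Choose $\delta>0$ with
$2\kappa\delta<\min\{\rho,\dist(y,e(\partial D))\}$, and let $\tilde x_s$ be
given by (R).

Let $0<\epsilon\le\delta/\kappa$. Choose a finite Lipschitz partition of unity
$\{\psi_i\}$ on $D$ and points $s_i\in D$ such that
$\|\tilde x_{s_i}-\tilde x_s\|_\infty\le\epsilon$ whenever $\psi_i(s)>0$. Let
$g^i$ be a field through $\tilde x_{s_i}$, and put $g_s:=\sum\psi_i(s)g^i$. By
Lemma \ref{lem:mix}, the solution $y_s$ of $g_s$ from $\xi$ is within
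$\kappa\epsilon$ of $\tilde x_s$, hence within $2\delta$ of $x_s$.

By the same lemma, the solution of $(1-\theta)f_s+\theta g_s$ from $\xi$ is
within $2\kappa\delta$ of $x_s$. So this family has rank at most $d$, and its
endpoints for $s\in\partial D$ avoid $y$. By (C3) and (C1), $y=y_s(b)$ for some
$s$. Thus $y$ is within $\kappa\epsilon$ of the compact set
$\{\tilde x_s(b)\mid s\in D\}$, which does not depend on $\epsilon$. Letting
$\epsilon\searrow0$ finishes the proof.
\end{proof}

The support $N(e)$ omits the branches of $e(D)$ that are traversed with
cancelling orientations. We now show that such branches cannot occur when the
maximal rank is attained on each of two successive intervals.

\begin{thm}\label{thm:stable}
(Stability) Suppose Assumption \ref{ass} holds. Let $z$ be a relaxed trajectory
on $[a,b]$, and let $a<c<b$, $z(a)\in X\subset\R^n$ and $\rho>0$. Assume that
\begin{enumerate}
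\item every family on $[a,b]$ from a point of $X$, with trajectories within
$\rho$ of $z$, has rank at most $d$, and
\item $z|_{[a,c]}$ and $z|_{[c,b]}$ are the centers of $d$-essential families,
with fields $f_s$ and $g_s$ respectively.
\end{enumerate}
Let $e_\zeta(s):=\Phi^{f_s}_{a,c}(\zeta)$ for $s$ in a sufficiently small
$d$-ball $D_1$. Then every relaxed trajectory $x$ on $[a,b]$ that starts in $X$
and is close enough to $z$ in the uniform norm satisfies
\[
x(c)\in N^\circ(e_{x(a)})\quad\mbox{and}\quad x(b)\in R(a,b;x(a)).
\]
\end{thm}

\begin{proof}
Write $\xi:=z(a)$, $p:=z(c)$ and $h:=\Phi^{g_0}_{c,b}$. Take $D_1$ so small that
the trajectories of the first family are within $\rho/(4K)$ of $z$. Let
$\mu:=\dist(p,e_\xi(\partial D_1))>0$, and let $U$ be the open ball of radius
$\mu/(2K)$ about $z(b)$.

\textbf{Step 1: The later motion preserves the support.} We claim that the
following holds for small $\delta_1>0$. If $\zeta\in X\cap\B_{\delta_1}(\xi)$,
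and $y$ is a relaxed trajectory on $[c,b]$ within $\delta_1$ of $z$, then
\begin{equation}\label{eq:iff}
y(c)\in N(e_\zeta)\iff y(b)\in N(h\circ e_\zeta).
\end{equation}

Let $g$ be a field through $y$. Consider the family from $\zeta$ that uses $f_s$
on $[a,c]$ and $(1-\theta)g_0+\theta g$ on $[c,b]$. By Lemma \ref{lem:mix}, the
solution of the latter field from $p$ is within $\kappa\delta_1$ of $z$. Since
flows are $K$-bi-Lipschitz, the trajectories of the family are within
$\rho/4+(K^2+\kappa)\delta_1$ of $z$. For the same reason, those with
$s\in\partial D_1$ end at distance at least $\mu/K-(1+\kappa)\delta_1$ from
$z(b)$.

Fix $\delta_1$ so small that the first bound is less than $\rho/2$ and the
second exceeds $\mu/(2K)$. By (1), (C3) and (C1),
\[
\Phi^g_{c,b}(N(e_\zeta))\cap U=N(h\circ e_\zeta)\cap U .
\]
Since $y(b)\in U$ and $\Phi^g_{c,b}$ is a bijection, \eqref{eq:iff} follows. The
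set $U$ misses $h(e_\zeta(\partial D_1))$, so Theorem \ref{thm:reach} also gives
\begin{equation}\label{eq:inR}
N(h\circ e_\zeta)\cap U\subset R(a,b;\zeta).
\end{equation}

\textbf{Step 2: The second family.} Let $\hat e_q(s):=\Phi^{g_s}_{c,b}(q)$ for
$s$ in a small $d$-ball $D_2$. Choose an open ball $U'$ about $z(b)$ whose
closure misses $\hat e_p(\partial D_2)$. By (C2), if $D_2$ was small enough,
there is $\delta_2>0$ such that for all $q\in\B_{\delta_2}(p)$:
\begin{itemize}
\item the solutions of $g_s$ from $q$ are within $\delta_1$ of $z$ for all
$s\in D_2$,
\item $\hat e_q(\partial D_2)$ misses $U'$, and
\item $N(\hat e_q)$ meets $U'$.
\end{itemize}

\textbf{Step 3: Conclusion.} Let $\zeta:=x(a)$, and let $f$ be a field through
$x$. Since $p\in N(e_\xi)$, (C2) provides points
$q_0=e_\zeta(s_0)\in N(e_\zeta)$ with $q_0\to p$ as $x\to z$. As $e_\xi(s)=p$
only for $s=0$, we also have $s_0\to0$. By Lemma \ref{lem:mix}, when $x$ is
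close enough to $z$, the solutions of $(1-\theta)f_{s_0}+\theta f$ from $\zeta$
are within $\min\{\delta_1,\delta_2\}$ of $z$ on $[a,c]$. Their endpoints
$q_\theta$ join $q_0$ to $q_1=x(c)$.

Continue these solutions by $g_s$, $s\in D_2$. The resulting family has rank at
most $d$. By (C3), $N(\hat e_{q_0})\cap U'=N(\hat e_{q_1})\cap U'$, and this set
is nonempty. So there is a point
\[
w=\hat e_{q_0}(s')=\hat e_{q_1}(s'').
\]
We now apply \eqref{eq:iff} three times. The trajectory from $q_0$ to $w$ gives
$w\in N(h\circ e_\zeta)$. The trajectory from $q_1$ to $w$ then gives
$x(c)\in N(e_\zeta)$. Finally, $x$ itself gives $x(b)\in N(h\circ e_\zeta)$.
Since $x(c)\notin e_\zeta(\partial D_1)$ for $x$ near $z$, the theorem follows
from \eqref{eq:inR}.
\end{proof}

\section{A first result: Local orbits are manifolds}

Let $F$ be autonomous. We denote by $O(x,\tau)$ the set reachable from $x$ at
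time $\tau$ by the symmetric inclusion $\hat F:=\co(F\cup-F)$.

\begin{thm}\label{thm:orbit}
(Local orbit theorem) Suppose Assumption \ref{ass} holds and $F$ is autonomous.
Every $x\in\R^n$ lies on a Lipschitz graph $M_x$, of some dimension
$d(x)\in\{0,\dots,n\}$, with the following properties.
\begin{enumerate}
\item[(a)] For all small $\tau>0$, the set $O(x,\tau)$ is contained in $M_x$ and
is a neighborhood of $x$ in $M_x$.
\item[(b)] There is a $d(x)$-dimensional subspace $V$ such that
$\dist(q-q',V)=o(|q-q'|)$ as $q,q'\to x$ in $M_x$.
\item[(c)] We have $F(y)\subset T_{M_x}(y)$ for all $y\in M_x$ near $x$.
\item[(d)] If $d(y)\ge d(x)$ for all $y$ near $x$, then $M_x$ is a $C^1$
submanifold near $x$.
\end{enumerate}
\end{thm}

Step 2 below uses homogeneity to spread flatness from one point to its
neighbors. We take this idea from the $C^1$ setting of \cite{RSS96}.

\begin{proof}
In this proof all fields and families refer to $\hat F$. By a
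\emph{$\tau$-flow} we mean a map $\Phi^f_{0,\tau}$. By symmetry, the inverse of
a $\tau$-flow is a $\tau$-flow. Since $0\in\V$, the maximal rank of families on
$[0,\tau]$ from $x$ is nondecreasing in $\tau$. So it equals a constant $d$ for
$\tau$ in some interval $(0,\tau_0]$.

\textbf{Step 1: An invariant set.} Fix $0<\eta\le1/100$, and take
$\tau\le\tau_0/4$ with $e^{2\ell\tau}-1\le\eta$. Lemma \ref{lem:ess} gives
$\tau$-flows $h_s$, for $s$ in a $d$-ball $D$ of radius $r$, such that
$s\mapsto h_s(x)$ satisfies \eqref{eq:disc}. Put $H_s:=h_0^{-1}\circ h_s$ and
$e(s):=H_s(x)$. Then
\begin{equation}\label{eq:cone}
|e(s)-x-As|\le3\eta|s| .
\end{equation}
The set $N:=N(e)$ satisfies $x\in N\subset e(D)\subset O(x,2\tau)$.

Let $U$ be the open ball of radius $r/2$ about $x$. Suppose $G_\theta$,
$0\le\theta\le1$, are the $2\tau$-flows of a family, that $G_0=\mathrm{id}$, and
that each $G_\theta$ moves points by at most $r/4$. Then
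$(\theta,s)\mapsto G_\theta(e(s))$ is the endpoint map of a family on
$[0,4\tau]$ from $x$, so it has rank at most $d$. It avoids $U$ for
$s\in\partial D$. By (C3) and (C1),
\begin{equation}\label{eq:inv}
G_1(N)\cap U=N\cap U .
\end{equation}
For $\sigma\le\min\{r/4,2\tau\}$ we may take $G_\theta=\Phi^{\theta f}_{0,\sigma}$
with any $f\in\V$. This gives $O(x,\sigma)\subset N$. For small $s$ we may take
$G_\theta=H_{\theta s}$. This gives $H_s(N)\cap U=N\cap U$, and in particular
$e(s)\in N$.

\textbf{Step 2: The set $N$ is a graph near $x$.} Let $q,q'\in N$ be close to
$x$. By \eqref{eq:cone}, $q=e(s)=H_s(x)$ with $s$ small. By Step 1,
$q'=H_s(e(s'))$ for some $s'\in D$. Since $H_s-\mathrm{id}$ is $\eta$-Lipschitz,
\eqref{eq:cone} gives
\[
|q'-q-As'|\le3\eta|s'|+\eta(1+3\eta)|s'|\le5\eta|s'| .
\]
Hence, by Kirszbraun's extension theorem, $N$ lies near $x$ in the graph $M$ of
a $6\eta$-Lipschitz map defined on the range of $A$. By \eqref{eq:cone} and
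Brouwer's theorem, the projections onto this range of the points $e(s)\in N$,
with $s$ in any small $d$-ball, cover a neighborhood of the projection of $x$.
So $N=M$ near $x$. Thus $O(x,\sigma)\subset M$ for small $\sigma$, and
$O(x,2\tau)$ contains a neighborhood of $x$ in $M$.

\textbf{Step 3: Conclusion.} Let $M$ and $M'$ come from two runs of the
construction. Make a third run, giving $M''$, with $\tau''$ so small that
$O(x,2\tau'')\subset M\cap M'$. Then $M''\subset M\cap M'$ near $x$. All three
graphs have dimension $d$, so they coincide near $x$ by invariance of domain.
Let $M_x:=M$. Since $\tau$ can be arbitrarily small, (a) holds. Since $\eta$ can
be arbitrarily small, (b) holds for any cluster point $V$ of the ranges of $A$.

Take $\sigma$ with $O(x,2\sigma)\subset M_x$. Every $y\in M_x$ near $x$ lies in
$O(x,\sigma)$, and so $O(y,\sigma)\subset M_x$. Together with (S), this gives
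(c). It also shows that $M_y\subset M_x$ near $y$. Under the hypothesis of (d),
invariance of domain gives $M_y=M_x$ near $y$. By (b) at $y$, the map whose
graph is $M_x$ is strictly differentiable at every point of a neighborhood.
It is therefore $C^1$ there \cite[Corollary 9.19]{RW98}.
\end{proof}

\section{A second result: Krener's theorem by a tangential criterion}

We can now state the main result of the paper.

\begin{thm}\label{thm:krener}
(Lipschitz Krener theorem) Suppose Assumption \ref{ass} holds and $F$ is
autonomous.
\begin{enumerate}
\item[(a)] There is a residual set of points $x\in\R^n$ with the following
property. For all sufficiently small $T>0$, depending on $x$, we have
$\bar R_T(x)\subset M_x$, and the interior of $R_T(x)$ relative to $M_x$ is
dense in $\bar R_T(x)$.
\item[(b)] The following statements are equivalent.
\begin{enumerate}
\item[(1)] There is no nonempty $C^1$ submanifold $M\subset\R^n$ of dimension
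less than $n$ such that $F(y)\subset T_M(y)$ for all $y\in M$.
\item[(2)] $O(x,\tau)$ is a neighborhood of $x$ for all $x$ and $\tau>0$.
\item[(3)] The interior of $R_T(x)$ is dense in $\bar R_T(x)$ for all $x$ and
$T>0$.
\end{enumerate}
\end{enumerate}
\end{thm}

Until the end of the proof, fields and families refer to $F_0:=F\cup\{0\}$.
Deleting the time spent at rest shows that $R_T(x)$ is the original reachable
set of $F_0$ at time $T$. Its closure $\bar R_T(x)$ is then the relaxed one. Let
$r(y,\tau)$ be the maximal rank of a family on $[0,\tau]$ from $y$. This number
is nondecreasing in $\tau$, and it is lower semicontinuous in $y$ by Lemma
\ref{lem:ess}.

Part (a) of the next lemma is the standard invariance argument.

\begin{lem}\label{lem:inv}
(Two-sided invariance) Let $F$ be as in Theorem \ref{thm:krener}.
\begin{enumerate}
\item[(a)] Let $N$ be closed and $q\in N$. If $F(y)\cup-F(y)\subset T_N(y)$ for
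all $y\in N$ near $q$, then $O(q,\sigma)\subset N$ for small $\sigma$.
\item[(b)] Let $e$ be the endpoint map of a family on $[0,c]$ from $\zeta$ over
a $d$-ball. Suppose $r(\zeta,c')\le d$ for some $c'>c$. Then for each
$q\in N^\circ(e)$, we have $O(q,\sigma)\subset N(e)$ for small $\sigma$. In
particular $d(q)\le d$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(a)} Let $x$ be a trajectory of $\hat F$ from $q$, and put
$u(t):=\dist(x(t),N)^2$. For $t\le\sigma$, a nearest point $y\in N$ to $x(t)$
lies in $\B_{2\sigma}(q)$. So $x(t)-y$ is orthogonal to $F(y)$, hence to
$\hat F(y)$. At almost every $t$,
\[
\dot u(t)\le2\langle x(t)-y,\dot x(t)\rangle\le2u(t).
\]
Since $u(0)=0$, we get $u\equiv0$.

\textbf{(b)} Let $y\in N^\circ(e)$ and $v\in F(y)$. Take an autonomous $f\in\V$
with $f(y)=v$, and denote its flow by $\Phi_t$. For small $t>0$, continue the
family by $\theta f$ on $[c,c+t]$. By (C3) and (C1), $\Phi_t(N(e))$ and $N(e)$
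agree in a neighborhood of $y$ that does not depend on $t$. Hence both
$\Phi_t(y)$ and $\Phi_{-t}(y)$ lie in $N(e)$. So $\pm v\in T_{N(e)}(y)$, and (a)
applies. The last assertion follows from Theorem \ref{thm:orbit}(a), because
$\Hm^{d+1}(N(e))=0$.
\end{proof}

We prove part (b) of the theorem first, as it is shorter.

\begin{proof}[Proof of Theorem \ref{thm:krener}(b)]
Suppose (1) holds, and let $x$ minimize $d(\cdot)$ over $\R^n$. Theorem
\ref{thm:orbit}(c) and (d) force $d(x)=n$. So $d\equiv n$, which is (2).

Suppose (2) holds. Let $z$ be a relaxed trajectory of $F_0$ on $[0,T]$ from $x$,
and let $t<T$. Put $y:=z(t)$ and $d:=\max_{0<c<T-t}r(y,c)$. Take a $d$-essential
family from $y$ on an interval $[0,c]$ with $c<T-t$. Lemma \ref{lem:inv}(b)
applies to it and gives $d=n$. Precede this family by $z|_{[0,t]}$, and let $e$
be the endpoint map. By (C4) and Theorem \ref{thm:reach}, $N^\circ(e)$ is an
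open subset of $R_T(x)$. It contains $e(0)$, which is within $2(T-t)$ of $z(T)$.
This proves (3).

Suppose (1) fails for some $M$, and let $q\in M$. Apply Lemma \ref{lem:inv}(a)
to a compact neighborhood of $q$ in $M$. We get $\bar R_T(q)\subset M$ for small
$T$, so (3) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krener}(a)]
Define
\[
r^*(y):=\min_{\epsilon>0}\ \max_{|y'-y|<\epsilon}r(y',\epsilon).
\]
This function is upper semicontinuous and takes finitely many values. So it is
locally constant on an open dense set $\Omega$. For each $\tau>0$, the set
\[
\Omega_\tau:=\{y\in\Omega\mid r(y,\tau)\ge r^*(y)\}
\]
is open by the semicontinuity of $r$, and dense by the definition of $r^*$.

\textbf{Step 1: We have $d(\cdot)\le r^*(\cdot)$ on an open dense set
$\Omega'\subset\Omega$.} Every nonempty open set contains an open ball $W$ for
which there are $j$ and $\tau>0$ with
\[
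r^*\equiv j\mbox{ on }W,\qquad r(\cdot,2\tau)\le j\mbox{ on }W,\qquad
W\subset\Omega_\tau .
\]
Take $c\le\tau$ less than half the radius of $W$, and take $\xi\in\Omega_c$
within $c$ of the center of $W$. There is a $j$-essential family on $[0,c]$ from
$\xi$. Its center ends at a point $p\in W\subset\Omega_\tau$. So there is a
$j$-essential family on $[c,c+\tau]$ from $p$.

Theorem \ref{thm:stable} applies to these two families with $X=W$. Starting the
two central fields at a point $\zeta$ near $\xi$, we obtain
$e_\zeta(0)\in N^\circ(e_\zeta)$. By Lemma \ref{lem:inv}(b),
$d(e_\zeta(0))\le j$. The map $\zeta\mapsto e_\zeta(0)$ is a homeomorphism, so
$d(\cdot)\le j$ on a neighborhood of $p$.

\textbf{Step 2: The residual set.} The space $C([0,1]\times\R^n,\R^n)$, with
locally uniform convergence, is separable and metrizable. So there are
$f^1,f^2,\dots\in\V$ whose flows are dense among all flows. Let $E$ be the set
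of $x\in\Omega'$ such that $\Phi^{f^i}_{0,t}(x)\in\Omega_\tau$ for all $i$ and
all rational $t\in[0,1]$ and $\tau>0$. Flows are homeomorphisms, so $E$ is
residual.

Let $x\in E$ and $j:=r^*(x)$. Taking $t=0$ shows that $r(x,\tau)\ge j$ for all
$\tau$. By Lemma \ref{lem:ess}(a) and Step 1, $d(x)=j$. Let $T\le1$ be so small
that $O(x,T)\subset M_x$ and $r^*\equiv j$ on $O(x,T)$. By Lemma
\ref{lem:ess}(a) again, $r(x,T)\le j$.

Let $z$ be a relaxed trajectory of $F_0$ on $[0,T]$ from $x$. Take a rational
$t<T$ near $T$, an index $i$ such that $y:=\Phi^{f^i}_{0,t}(x)$ is near $z(t)$,
and a rational $\tau\in(0,T-t]$. Since $y\in\Omega_\tau$, there is a
$j$-essential family on $[t,t+\tau]$ from $y$. Precede it by $f^i$, and let $e$
be the endpoint map. The set $N^\circ(e)$ is open in $M_x$ by (C4), and lies in
$R_T(x)$ by Theorem \ref{thm:reach}. It contains $e(0)$, which can be made as
close to $z(T)$ as we wish.
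\end{proof}

For measurable dependence on time, there is a version at a fixed final time.

\begin{prop}\label{pro:time}
(Time-dependent case) Suppose Assumption \ref{ass} holds, and that
$\Hm^{n-1}(\bar R(a,b;y))=\infty$ for all $y\in\R^n$ and $0\le a<b\le T$. Then
the interior of $R(0,T;\xi)$ is dense in $\bar R(0,T;\xi)$ for every $\xi$.
\end{prop}

\begin{proof}
Let $z$ be a relaxed trajectory from $\xi$, and let $t<T$. Let $d$ be the
maximal rank of families from $z(t)$ on intervals $[t,c]$ with $c<T$. Take a
$d$-essential one, with endpoint map $e$, and put $p:=e(0)$. Choose $b\in(c,T)$
with $3(b-c)<\dist(p,e(\partial D))$, and fix $g\in\V$.

For any $f\in\V$, continue the family by $(1-\theta)g+\theta f$ on $[c,b]$. By
(C3) and (C1), $\Phi^f_{c,b}(p)\in\Phi^g_{c,b}(N(e))$. So $\bar R(c,b;p)$ lies
in a Lipschitz image of a $d$-ball, and therefore $d=n$. Now precede the family
by $z$, and follow it by $g$ up to time $T$. By (C4) and Theorem
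\ref{thm:reach}, its center ends at an interior point of $R(0,T;\xi)$. This
point is within $2(T-t)$ of $z(T)$.
\end{proof}

\section{A third result: Exact relaxation is generic}

Let $X_0\subset\R^n$ be nonempty and closed, for example a single point. Let
$\Sol$ be the set of relaxed trajectories on $[0,T]$ that start in $X_0$. Write
\[
\|x\|_a:=|x(0)|+\int_0^a|\dot x(t)|\,dt .
\]
The set $\Sol$ is complete for the $W^{1,1}$ norm $\|\cdot\|_T$.

\begin{thm}\label{thm:exact}
(Generic exact relaxation) Suppose Assumption \ref{ass} holds. There is a
residual subset of $(\Sol,\|\cdot\|_T)$ whose elements $x$ have the following
property. For every closed null set $Z\subset[0,T]$ and every $\epsilon>0$,
there is an original trajectory $y$ with
\[
\|y-x\|_\infty\le\epsilon\quad\mbox{and}\quad y=x\mbox{ on }Z\cup\{0,T\}.
\]
\end{thm}

The choice of norm matters. The Baire category method for differential
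inclusions \cite{DP82} works in the uniform norm, where original trajectories
are already dense. In $W^{1,1}$ they form a closed set, so the theorem also
concerns trajectories whose velocities are far from $F$.

We need two notions for the proof. Let $x\in\Sol$ and $I=[a,b]$.

We say that $x$ is \emph{exact on $I$} if $x(b)\in R(a,b;x(a))$. It is
\emph{stably exact on $I$} if every $y\in\Sol$ with $\|y-x\|_b$ small enough is
exact on $I$.

Let $X_a(x,\rho):=\{y(a)\mid y\in\Sol,\ \|y-x\|_a<\rho\}$. In this definition we
may let $y$ follow a field through $x$ after time $a$, and then
$\|y-x\|_T\le K\rho$. A family on $I$ is \emph{$\rho$-close to $x$} if it starts
in $X_a(x,\rho)$ and its trajectories stay at distance less than $\rho$ from
$x$. We denote by $\rk(I,x)$ the least $j$ such that, for some $\rho>0$, all
families on $I$ that are $\rho$-close to $x$ have rank at most $j$.

\begin{lem}\label{lem:step}
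(Gaining an interval at small cost) Suppose Assumption \ref{ass} holds with
$k\equiv1$. For each integer $j\ge0$ and $\delta\in(0,1)$, there is
$\gamma=\gamma(j,\delta)\in(0,1]$ with the following property. Let $x\in\Sol$,
$I=[a,b]$, $\rk(I,x)\le j$ and $\epsilon>0$. Then there are $y\in\Sol$ and
$J=[a',b']\subset I$ such that $y$ is stably exact on $J$, and
\[
|J|\ge\gamma|I|,\qquad a'-a\le\delta|J|,\qquad\|y-x\|_a<\epsilon,\qquad
\|y-x\|_T\le\delta|J| .
\]
\end{lem}

\begin{proof}
We use induction on $j$. Let $\gamma':=\gamma(j-1,\delta/2)$, or $\gamma':=1$ if
$j=0$. Define adjacent intervals $I_1=[a,c]$ and $I_2=[c,c']$ by
\[
|I_2|=\delta|I|/8\quad\mbox{and}\quad|I_1|=\delta\gamma'|I_2|/2 ,
\]
and put $\gamma:=\gamma'|I_1|/|I|$. Cases 1 and 2 below do not occur when $j=0$.

\textbf{Case 1: $\rk(I_2,x)<j$.} Apply the induction hypothesis to $x$ and $I_2$
with $\delta/2$. The resulting interval satisfies
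$|J|\ge\gamma'|I_2|\ge\gamma|I|$ and $a'-a\le|I_1|+\delta|J|/2\le\delta|J|$. The
other requirements are immediate.

Suppose from now on that $\rk(I_2,x)\ge j$. Fix $\rho$ such that all families on
$I$ that are $\rho$-close to $x$ have rank at most $j$. Let $\epsilon_1>0$ be
small compared with $\rho$, $\epsilon$ and $\delta\gamma|I|$. There is a
$j$-essential family on $I_2$ that is $\epsilon_1$-close to $x$. It starts at
$x_1(c)$, where $x_1\in\Sol$ and $\|x_1-x\|_T\le K\epsilon_1$. By Lemma
\ref{lem:ess}(c) and (a), there is a neighborhood $W$ of $x_1(c)$, from each
point of which starts a $j$-essential family on $I_2$ with trajectories within
$\epsilon_1$ of $x$.

\textbf{Case 2: $\rk(I_1,x_1)<j$.} Apply the induction hypothesis to $x_1$ and
$I_1$, with $\delta/2$ and $\epsilon/2$. Then $|J|\ge\gamma'|I_1|=\gamma|I|$.
The result follows, as $K\epsilon_1\le\min\{\epsilon,\delta\gamma|I|\}/2$.

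\textbf{Case 3: $\rk(I_1,x_1)\ge j$.} Take a $j$-essential family on $I_1$ that
is $\epsilon_2$-close to $x_1$, where $\epsilon_2\le\epsilon_1$ is so small that
its center ends at a point $p\in W$. This family starts at $x_2(a)$, where
$x_2\in\Sol$ and $\|x_2-x_1\|_a<\epsilon_2$. Take a $j$-essential family on
$I_2$ from $p$ as above, and continue it by a field $f$ through $x$.

Let $y$ equal $x_2$ on $[0,a]$, equal the two centers on $I_1$ and $I_2$, and
follow $f$ afterwards. Both $\|y-x\|_a$ and $\|y-x\|_\infty$ are
$O(\epsilon_1)$, with constants depending only on $K$. Since speeds are at most
one,
\[
\|y-x\|_T\le2(|I_1|+|I_2|)+O(\epsilon_1)\le\delta|I| .
\]
Theorem \ref{thm:stable} applies to $z=y|_I$, with $X=X_a(x,\rho)$ and with
$\rho/2$ in place of $\rho$. If $y'\in\Sol$ and $\|y'-y\|_b$ is small, then
$y'(a)\in X$ and $y'$ is uniformly close to $y$ on $I$. So $y$ is stably exact
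on $J:=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\mathcal G_m$ be the set of $x\in\Sol$ that are stably exact on each of
finitely many nonoverlapping intervals, each of length at most $1/m$, with total
length greater than $T-1/m$. This set is open.

To see that it is dense, take $x\in\Sol$ and $\delta\in(0,1)$ with
$\delta T<1/(2m)$. Begin with $a=0$. As long as $a\le T-1/(2m)$, apply Lemma
\ref{lem:step} with $j=n$ and $I=[a,a+1/(2m)]$, then replace $x$ by $y$ and $a$
by $b'$. At each step choose $\epsilon$ so small that stable exactness on the
earlier intervals is kept. This is possible because they lie in $[0,a]$. Each
step advances by at least $\gamma/(2m)$, so the process stops. The total change
in $x$ is at most $\delta T$, and the uncovered time is at most
$\delta T+1/(2m)<1/m$. So $\mathcal G_m$ is dense.

Now let $x\in\bigcap_m\mathcal G_m$. Almost every time lies in arbitrarily short
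intervals on which $x$ is exact. By Vitali's covering theorem, there are
countably many disjoint such intervals $J_i\subset[0,T]\setminus Z$, each of
length at most $\epsilon/2$, that cover almost all of $[0,T]$. On each $J_i$
take an original trajectory $y_i$ with the same endpoints as $x|_{J_i}$. Define
$y$ by $y(0)=x(0)$ and $\dot y=\dot y_i$ on $J_i$.

The function $\dot y-\dot x$ is bounded and has integral zero on each $J_i$.
Hence $y=x$ outside the interiors of the $J_i$, and $y=y_i$ on $J_i$. So $y$ is
an original trajectory with the required properties.
\end{proof}

\section{An example}

We show that Theorem \ref{thm:krener}(a) has no analogue for all initial points
and times. The example also shows that the hypothesis of Proposition
\ref{pro:time} cannot be imposed on $\bar R(0,T;\xi)$ alone. Filling a cube with
the limit points of a tree is an idea from Kaufman's singular map \cite{Kau79}.

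\begin{example}\label{exa}
(A null reachable set whose closure has interior) Let $n\ge4$. We construct a
system on $[0,3]$ with state $(\xi,\eta,w)\in\R\times\R\times\R^{n-2}$, control
$\dot\xi=\pm1$, and a $C^\infty$ drift in $(\eta,w)$. The set $\bar R(0,3;0)$
will have interior, while $R(0,3;0)$ will lie in countably many three-dimensional
affine subspaces.

Fix smooth functions $\alpha,\beta:\R\to[0,1]$ and $\chi\ge0$ as follows. The
function $\alpha$ equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. The function
$\beta$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. The function
$\chi$ is supported in $[-1,1]$ and has integral one. For $i\ge1$, put
\[
t_i:=2-\tfrac1i,\quad\delta_i:=\tfrac1{12}(t_{i+1}-t_i),\quad
b_i:=\delta_ie^{-\sqrt i},\quad
\gamma_i(\eta):=\beta\Big(\frac{b_i+b_{i+1}-2\eta}{b_i-b_{i+1}}\Big).
\]
Thus $\gamma_i(\eta)=1$ for $\eta\le b_{i+1}$, and $\gamma_i(\eta)=0$ for
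$\eta\ge b_i$. Let $v_1,v_2,\dots$ list the unit coordinate vectors of
$\R^{n-2}$ multiplied by $\frac12$, then by $\frac14$, and so on. Their subsums
fill $[0,1]^{n-2}$.

On $[0,1]$, let $\dot\eta=\chi(2t-1)\xi^2$ and $\dot w=0$. On \emph{stage} $i$,
which is the interval $[t_i,t_{i+1}]$, write $s:=(t-t_i)/\delta_i-6\in[-6,6]$
and let
\[
\dot\eta=e^{-\sqrt i}\,\alpha(s)\,\alpha(\xi/\delta_i),\qquad
\dot w=\delta_i^{-1}\chi(s)\,\beta(\xi/\delta_i)\,\gamma_i(\eta)\,v_i .
\]
On $[2,3]$, let $\dot\eta=\chi(2t-5)\xi$ and $\dot w=0$.

The numbers $\delta_i^{-1}$ grow polynomially,
$(b_i-b_{i+1})^{-1}=O(i^3e^{\sqrt i})$, and $|v_i|$ decays exponentially. So
every derivative of the drift on stage $i$ tends uniformly to zero as
$i\to\infty$, and the drift is $C^\infty$. After a cutoff outside
$\{|\xi|\le3\}$, which affects no trajectory from the origin, Assumption
\ref{ass} holds.

\textbf{Relaxed trajectories.} Take $\xi\equiv0$ on $[0,1]$, and
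$\xi=\pm\delta_i(6-|s|)$ on stage $i$, with any choice of signs. Then $\eta$
stays at zero, and stage $i$ adds $v_i$ or $0$ to $w$ according to the sign. So
every $(0,0,w)$ with $w\in[0,1]^{n-2}$ is reached at time $2$. On $[2,3]$, the
map $\dot\xi\mapsto(\xi(3),\eta(3))$ is linear and onto $\R^2$. Hence
$\bar R(0,3;0)$ has interior.

\textbf{Original trajectories.} Now $\xi$ vanishes on no interval, so
$\eta(1)>0$. Also, $\eta$ is nondecreasing on $[0,2]$. Let $m$ be the first
index with $\eta(t_{m+1})>b_{m+1}$. The stages after $m$ leave $w$ unchanged,
and stage $m$ adds a multiple of $v_m$.

On a stage $i<m$ we have $\eta\le b_{i+1}$, so $\gamma_i(\eta)=1$. Suppose
$|\xi|\le\delta_i$ at some time with $|s|\le1$. Then $|\xi|\le2\delta_i$ and
$|s|\le2$ on an interval of length $2\delta_i$. So $\eta$ grows by at least
$2b_i$, which is impossible. Hence $\beta(\xi/\delta_i)$ is identically $0$ or
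identically $1$ for $|s|\le1$, and stage $i$ adds $0$ or $v_i$. Therefore $w(3)$
lies on one of countably many lines, as claimed.
\end{example}

\section{Applications}

Theorem \ref{thm:krener}(b) turns any sufficient condition for local
controllability of the symmetric system into a Krener theorem for the forward
system. We give one instance. For Lipschitz vector fields $X$ and $Y$, the
set-valued bracket $[X,Y](x)$ is the convex hull of all limits of classical
brackets at points $x_i\to x$ where both fields are differentiable.

\begin{cor}
(Lipschitz vector fields) Let $F=\{X_1,\dots,X_m\}$, where the $X_i$ are bounded
Lipschitz vector fields. Suppose that for every $x$ and every choice of
$v_{ij}\in[X_i,X_j](x)$, the vectors $X_i(x)$ and $v_{ij}$ span $\R^n$. Then the
interior of $R_T(x)$ is dense in $\bar R_T(x)$ for all $x$ and $T>0$.
\end{cor}

\begin{proof}
Under this hypothesis, the nonsmooth Chow theorem of \cite{RS01} states that the
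system $\dot x=\sum u_iX_i(x)$ is small-time locally controllable from every
point. This is statement (2) of Theorem \ref{thm:krener}(b).
\end{proof}

We end by returning to the reachable map.

\begin{cor}
(The reachable map and exact controllability) Suppose Assumption \ref{ass}
holds, $F$ is autonomous, and $F$ satisfies statement (1) of Theorem
\ref{thm:krener}(b).
\begin{enumerate}
\item[(a)] For each $T>0$, the interior of $\gph(R_T)$ is dense in
$\gph(\bar R_T)$.
\item[(b)] If $\bigcup_T\bar R_T(x)$ is dense in $\R^n$ for some $x$, then
$\bigcup_TR_T(x)=\R^n$.
\end{enumerate}
\end{cor}

\begin{proof}
\textbf{(a)} The proof of Theorem \ref{thm:krener}(b) gives a dense set of
points $y\in\bar R_T(x)$ at which the endpoint map of a family over an $n$-ball
has nonzero degree. The degree is unchanged by small changes of $y$ and of the
initial point $x$. By (C4) and Theorem \ref{thm:reach}, $(x,y)$ is an interior
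point of $\gph(R_T)$.

\textbf{(b)} The map $-F$ also satisfies (1). So for any $y$, the set of points
from which an original trajectory reaches $y$ has interior. The dense set
$\bigcup_TR_T(x)$ meets it.
\end{proof}

\end{document}
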